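\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Retr}{\mathrm{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}

\title{Gradient descent with a discrete line-search method\\
avoids the saddles of almost every $C^3$ function}
\author{Claude}
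\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddle avoidance results for gradient descent typically require step sizes that are preset or that eventually stabilize. This leaves out the standard Armijo backtracking method. We prove that, for almost every $C^3$ cost function in the sense of prevalence, unmodified backtracking avoids strict saddles, whatever its parameters.

The same holds for any line-search method which (i) picks trial steps from a fixed countable set, finitely many of them on each convergent run, (ii) enforces sufficient decrease, possibly in nonmonotone form, and (iii) observes function values, gradient norms and a fixed finite list of Wolfe-type tests. Its decisions may be arbitrary Borel functions of the whole history. The result extends to Riemannian manifolds with any smooth retraction.

At this level of generality, three derivatives cannot be replaced by four: one method in the class converges to a saddle from an open set of initial points, for an open set of $C^4$ cost functions.
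\end{abstract}

\section{Introduction}

Gradient descent (GD) with a small constant step size converges to a strict saddle only from a null set of initial points \citep{lee2016,panageas2017,lee2019}. Here, a \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. The proof treats GD as a smooth dynamical system and calls on the center-stable manifold theorem.

In practice, step sizes often come from a line-search. The algorithm then branches at every iteration, and there is no single smooth map to analyze. \citet{musat2025} got around this for Armijo backtracking by changing the method: once the gradient is small, they forbid the step size from growing. Along a convergent run the step size is then eventually constant, and they deduce saddle avoidance for every $C^2$ cost function and almost every initial step size. They asked whether the unmodified method avoids saddles, and how one could handle algorithms with more elaborate conditional logic.

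Rather than examine line-search methods one at a time, we ask:
\begin{center}
\emph{Is there a reason for saddle avoidance that is independent of the logic of the line-search?}
\end{center}
We show that there is one, provided the cost function is generic among $C^3$ functions. To converge to a saddle, an algorithm must keep correcting its position along the unstable direction. The numbers available to a line-search reveal too little about that position.

\subsection{Saddle avoidance with discrete line-search methods in $\Rn$}

To minimize $F\colon\Rn\to\R$, we iterate $x_{t+1}=x_t-\alpha_tg_t$ with $g_t=\nabla F(x_t)$. Let $\varphi_t(a)=F(x_t-ag_t)$. The \emph{standard Armijo method} with parameters $\bar\alpha>0$ and $\tau,r\in(0,1)$ tries $a=\bar\alpha,\tau\bar\alpha,\tau^2\bar\alpha,\ldots$ and accepts the first $a$ such that $\varphi_t(a)\le\varphi_t(0)-ra\|g_t\|^2$ \citep{armijo1966}. It belongs to the following class.

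\begin{definition}\label{def:method}
A \emph{discrete line-search method} consists of a countable set $\calA\subset(0,\infty)$, a finite set $\calC\subset\R$ and a decision rule, subject to three conditions.
\begin{description}
\item[(L1) Information.] The rule is given $x_0$, $F(x_0)$ and $\|g_0\|$. In iteration $t$, it tries distinct step sizes $a\in\calA$, one at a time. Trying $a$ \emph{queries} the point $p=x_t-ag_t$ and returns
\[
F(p),\qquad \|\nabla F(p)\|,\qquad
\Big(\sign\big(\varphi_t'(a)-c\,\varphi_t'(0)\big)\Big)_{c\in\calC}.
\]
\item[(L2) Logic.] Each decision (try a step size, accept as $\alpha_t$ one of those tried in iteration $t$, or halt) is a Borel function of everything received since the start of the run.
\item[(L3) Safeguards.] Along each convergent run on a $C^2$ function, only finitely many elements of $\calA$ are tried, and there exist $r>0$ and an integer $M\ge0$ such that
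\begin{equation}\label{eq:decrease}
F(x_{t+1})\le\max_{0\le j\le M}F(x_{t-j})-r\alpha_t\|g_t\|^2
\qquad\text{for all }t\ge M.
\end{equation}
\end{description}
We count $x_0$ as a queried point. A run that halts is said to converge to its last iterate.
\end{definition}

\begin{remark}
Along a convergent run, all step sizes below some threshold pass the Armijo test. Thus, the standard Armijo method satisfies (L3). So do its stabilized version \citep{musat2025}, its nonmonotone version \citep{grippo1986}, and the version that starts each search from $\min(\bar\alpha,\alpha_{t-1}/\tau)$.

If $\calA$ is finite (for example, the positive floating-point numbers), then (L3) holds for any rule that only accepts steps satisfying~\eqref{eq:decrease} and halts if it finds none. This covers, with step sizes rounded to $\calA$, interpolation of function values and bisection for the Goldstein or the weak or strong Wolfe conditions \citep[Ch.~3]{nocedal2006}. For the latter, take $\calC=\{0,\pm c_2\}$ with $c_2$ the curvature parameter. Exact line-search is not covered.
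\end{remark}

Our main result is that a single, arbitrarily small random perturbation of the cost function works for each of these methods.

\begin{theorem}\label{thm:main}
There exists a Gaussian random function $\xi\colon\Rn\to\R$, almost surely $C^3$ and bounded together with its first three derivatives, with the following property. For every $C^3$ function $f\colon\Rn\to\R$, every $\sigma>0$, every discrete line-search method and every $x_0\in\Rn$, the probability that the method applied to $F=f+\sigma\xi$ from $x_0$ converges to a strict saddle of $F$ is zero.
\end{theorem}

The function $F$ is drawn once, and the method then runs on it with exact values and gradients. No parameter of the method needs to be generic or small, and $\nabla f$ need not be globally Lipschitz.

Give $C^k(\Rn)$ the topology of locally uniform convergence of derivatives up to order $k$. A Borel property holds for \emph{almost every} $C^k$ function (it is \emph{prevalent}) if there is a random $\xi\in C^k(\Rn)$ such that, for each $f\in C^k(\Rn)$, the property holds almost surely for $f+\xi$ \citep{christensen1972,hunt1992}. In finite dimension, this notion reduces to ``Lebesgue almost every''.

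\begin{corollary}\label{cor:prevalent}
Fix a discrete line-search method, such as the standard Armijo method with any $\bar\alpha,\tau,r$. For almost every $C^3$ function, the initial points from which the method converges to a strict saddle form a set of Lebesgue measure zero. The same holds with any fixed $\sigma$-finite Borel measure in place of Lebesgue measure.
\end{corollary}

The function $\xi$ is a series $\xi_1+\xi_2+\cdots$ of $C^\infty$ functions. For the Armijo method, finitely many terms suffice with probability as close to one as desired.

\begin{corollary}\label{cor:armijo}
Let $f$ be $C^3$ with bounded sublevel sets, and fix $\sigma$, $\bar\alpha$, $\tau$, $r$ and $x_0$. Almost surely, the standard Armijo method applied to $f+\sigma\xi$ converges to a local minimizer with positive definite Hessian. The same is true for $f+\sigma(\xi_1+\cdots+\xi_L)$ for all $L$ beyond a finite (random) threshold.
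\end{corollary}

These results say nothing about one prescribed cost function, so they do not contain the theorem of \citet{musat2025}. Some cost functions must be excluded: that paper has an example where the first Armijo step sends an open set onto a saddle.

\subsection{Two limits of the result}

Since (L2) allows any logic, Theorem~\ref{thm:main} also covers methods designed to find saddles. Such a method can succeed if the cost function is smoother, or if it receives slightly more information.

\begin{theorem}\label{thm:sharp}
Let $f(u,v)=\frac12u^2-\frac12v^2+u^2v$ on $\R^2$.
\begin{enumerate}
\item[(a)] There exist $\varepsilon>0$ and a discrete line-search method, with $\calC=\emptyset$ and $M=0$, such that the following holds. For every $F\in C^4(\R^2)$ within $\varepsilon$ of $f$ in the $C^4$ norm on the unit disk, the method converges to a nondegenerate strict saddle of $F$ from a nonempty open set of initial points.
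\item[(b)] If (L1) is changed to return the exact slope $\varphi_t'(a)$, then (a) holds with $C^3$ in place of $C^4$.
\end{enumerate}
\end{theorem}

A prevalent property holds on a dense set. Therefore, Corollary~\ref{cor:prevalent} is false in $C^k(\R^2)$ for every $k\ge4$, including $k=\infty$. The method in Theorem~\ref{thm:sharp} is built for the purpose; it is not the standard Armijo method.

\subsection{Proof ideas}

Suppose a run converges to a saddle and is currently at distance about $h$ from it. Let $e$ be a direction of negative curvature. The component of the gradient along $e$ must then be $O(h^2)$, since anything larger would be amplified and drive the iterates away.

Now displace the queried points by about $h^2$ along $e$. Gradients change by $h^2$. However, $e$ is nearly orthogonal to them, so their norms change only by $h^3$ and function values change only by $h^4$. Meanwhile, our random $C^3$ function fluctuates at scale $h$ by nearly $h^2$ in its gradient and nearly $h^3$ in its value. These fluctuations hide the displacement from the line-search.

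We make this precise by coupling two runs that have the same law. With high probability, they give the line-search \emph{exactly} the same answers. Hence they use the same step sizes, however discontinuous the decision rule is. Their gradients differ by small rotations, chosen so that the two runs drift apart along $e$. Using many drifts of different sizes, we find that the component along $e$ is unlikely to be as small as convergence requires. No invariant manifold is needed.

\subsection{Extension to the Riemannian case}

Let $\calM$ be a smooth Riemannian manifold with a smooth retraction $\Retr$. Definition~\ref{def:method} applies with $g_t=\grad F(x_t)$, queried points $p=\Retr_{x_t}(-ag_t)$ and $\varphi_t(a)=F(\Retr_{x_t}(-ag_t))$. Embed $\calM$ smoothly as a closed submanifold of some $\R^N$, not necessarily isometrically, and let $\xi$ be the random function of Theorem~\ref{thm:main} on $\R^N$.

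\begin{theorem}\label{thm:riemann}
For every $C^3$ function $f\colon\calM\to\R$, every $\sigma>0$, every discrete line-search method and every $x_0\in\calM$, the probability that the method applied to $F=f+\sigma\xi|_\calM$ from $x_0$ converges to a strict saddle of $F$ is zero.
\end{theorem}

The Riemannian line-search theorem of \citet{musat2025} assumes a real-analytic retraction. For generic $C^3$ cost functions, smoothness is enough.

\subsection{Related work}

\paragraph{Invariant manifold arguments.}
The results of \citet{lee2016}, \citet{panageas2017} and \citet{lee2019} were extended to larger steps by \citet{schaeffer2020}, and to preset vanishing step sizes by \citet{panageas2019} and \citet{musat2026}. The closest work is \citep{musat2025}, which also discusses a line-search of Truong that needs local Lipschitz constants. We know of no published avoidance theorem for the unmodified Armijo method with arbitrary parameters. The Fubini argument in Lemma~\ref{lem:generic} adapts the one Mu\c{s}at and Boumal use for generic step sizes.

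\paragraph{Noisy algorithms.}
Noise in the iterations is known to drive algorithms away from saddles \citep{pemantle1990,jin2017}. The fine scales of $\xi$ play a similar role, and the comparison of two runs that differ along $e$ appears in \citep{jin2017}. The difficulty here is that the noise is $o(h^2)$, whereas the choice of step size moves the unstable component by order $h^2$. Thus, the line-search is strong enough to cancel the noise, and Theorem~\ref{thm:sharp}(b) shows that a better informed one does so.

\paragraph{Tools from other areas.}
Random multiscale series are a standard way to prove prevalence; see for example \citep{fraysse2006}. Deriving anti-concentration from a perturbation that is small in total variation is a general method, set out by \citet{chatterjee2019}. The method in Theorem~\ref{thm:sharp} is a quantized feedback controller in the spirit of \citet{delchamps1990}. Its robustness comes from an overlap of two expanding maps, as in the blenders of \citet{bonatti1996}.

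\section{A random perturbation of the cost function}\label{sec:field}

Fix a smooth function $\psi$ supported in $(-2,2)^n$ and equal to $1$ on $[-1,1]^n$. For $\ell\ge1$ and $z\in\Z^n$, let $P_{\ell,z}$ be a polynomial of degree at most two on $\Rn$. All coefficients of all these polynomials are independent standard Gaussians. \emph{Throughout, $h$ stands for $2^{-\ell}$.} Define
\[
\xi_\ell(x)=\frac{h^3}{\ell^2}\sum_{z\in\Z^n}\exp(-h\|z\|)\,(\psi P_{\ell,z})\Big(\frac xh-z\Big),
\qquad\qquad \xi=\sum_{\ell\ge1}\xi_\ell .
\]

\begin{lemma}\label{lem:size}
Almost surely, there exists $C$ such that $\sup_x\|\nabla^j\xi_\ell(x)\|\le C\ell^{-3/2}h^{3-j}$ for all $\ell\ge1$ and $0\le j\le3$. In particular, $\xi$ is $C^3$ and bounded together with its first three derivatives.
\end{lemma}
\begin{proof}
By the Gaussian tail bound and Borel--Cantelli, the squared coefficients of $P_{\ell,z}$ are at most $(2n+2)(\ell+\log(1+\|z\|))$ for all but finitely many $(\ell,z)$. Since $\log(1+\|z\|)\le\ell+h\|z\|$, the coefficients of $\exp(-h\|z\|)P_{\ell,z}$ are $O(\sqrt\ell)$, uniformly in $z$. At each $x$, at most $4^n$ terms of $\xi_\ell$ contribute.
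\end{proof}

Until the end of the proof of Theorem~\ref{thm:main}, fix $f$, $\sigma$, $x_0$ and the method, and let $F=f+\sigma\xi$. List the queried points in order as $p_0=x_0,p_1,p_2,\ldots$, and let
\[
Z_k=(F(p_k),\nabla F(p_k)).
\]
We call $(Z_k)$ the \emph{transcript} of the run. It contains more than the method sees. Whether $p_k$ exists, and where it is, are determined by $Z_0,\ldots,Z_{k-1}$.

Given a level $\ell$, write $F^\circ=F-\sigma\xi_\ell$. This function is independent of $\xi_\ell$. We say $p_k$ is \emph{fresh} at level $\ell$ if $\|p_k-p_j\|\ge4\sqrt n\,h$ for all $j<k$.

\begin{lemma}\label{lem:fresh}
Condition on $F^\circ$ and $Z_0,\ldots,Z_{k-1}$. If $p=p_k$ exists and is fresh at level $\ell$, then
\begin{equation}\label{eq:normalized}
\left(\frac{F(p)-F^\circ(p)}{h^3/\ell^2},\ \frac{\nabla F(p)-\nabla F^\circ(p)}{h^2/\ell^2}\right)
\end{equation}
is a centered Gaussian vector whose covariance $\Sigma_\ell(p)$ is a deterministic function of $p$. For each ball $B$ there is a constant $C$, independent of $\ell$, such that
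\[
C^{-1}I\preceq\Sigma_\ell(p)\preceq CI
\qquad\text{and}\qquad
\|\Sigma_\ell(p)-\Sigma_\ell(q)\|\le C\|p-q\|/h
\qquad\text{for all }p,q\in B.
\]
\end{lemma}
\begin{proof}
The value and gradient of $\xi_\ell$ at $p$ only involve the polynomials indexed by $S(p)=\{z:\|p/h-z\|_\infty<2\}$. Fix $F^\circ$ and a finite set $S\subset\Z^n$. Consider the event that $p_0,\ldots,p_{k-1}$ exist and $\bigcup_{j<k}S(p_j)=S$. On this event, changing the polynomials $P_{\ell,z}$ with $z\notin S$ changes none of $p_j,Z_j$ for $j<k$, by induction on $j$. Thus, the event and the values of $Z_0,\ldots,Z_{k-1},p_k$ on it are functions of $(P_{\ell,z})_{z\in S}$.

If $p_k$ is fresh, then $S(p_k)$ is disjoint from $S$. Hence, the conditional law of~\eqref{eq:normalized} is the law it would have at a deterministic point $p$, namely, that of
\[
\sigma\sum_{z\in S(p)}\exp(-h\|z\|)\,\big(\psi P_{\ell,z},\nabla(\psi P_{\ell,z})\big)(p/h-z).
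\]
This has at most $4^n$ independent terms, each a smooth function of $p/h$, which gives the upper and Lipschitz bounds. For the lower bound, keep only a term with $\|p/h-z\|_\infty\le1/2$. Its weight is bounded below for $p\in B$, and $\psi=1$ near $p/h-z$. The value and gradient of $P_{\ell,z}$ have a uniformly nondegenerate covariance on $[-\frac12,\frac12]^n$.
\end{proof}

Call a critical point with Hessian $H$ \emph{non-resonant} if no eigenvalue of $H$ is algebraic over the countable field $\mathbb{Q}(\calA)$. Then, $\pi(H)$ is invertible for every nonzero polynomial $\pi$ with coefficients in that field. In particular, $H$ and $I-aH$ are invertible for all $a\in\calA$.

\begin{lemma}\label{lem:generic}
Almost surely, no queried point is critical for $F$, and all critical points of $F$ are non-resonant.
\end{lemma}
\begin{proof}
The first critical point $p_k$ to be queried differs from all earlier queries, so it is fresh at some level $\ell$. For each $(k,\ell)$, this has probability zero by Lemma~\ref{lem:fresh}.

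For the second claim, it suffices to exclude one eigenvalue $\lambda\in\R$ on one cube $\{x:\|2x-z\|_\infty<1\}$. On that cube, the term of $\xi_1$ indexed by $z$ is a polynomial of degree at most two whose law has a density, and it is independent of the rest of $F$. By Fubini, it is then enough to prove the following: for any $C^2$ function $\phi$ on the cube and almost all $(s,w)\in\R\times\Rn$, the function $\phi(x)+\frac s2\|x\|^2-\inner{w}{x}$ has no critical point with Hessian eigenvalue $\lambda$.

For each $x$, the equation
\begin{equation}\label{eq:det}
\det\big(\nabla^2\phi(x)+sI-\lambda I\big)=0
\end{equation}
has finitely many solutions $s$. Thus, for almost all $s$, the set $X_s$ of its solutions $x$ has measure zero. A critical point with eigenvalue $\lambda$ exists only if $w$ lies in the image of $X_s$ under the $C^1$ map $x\mapsto\nabla\phi(x)+sx$. That image has measure zero.
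\end{proof}

\section{Runs that converge to a saddle}\label{sec:runs}

This section is deterministic. We describe how a run approaches a saddle, then we record what this implies at each level $\ell$.

\subsection{The geometry of the queried points}

\begin{lemma}\label{lem:geometry}
Let $F$ be $C^3$. Assume a run converges to a non-resonant strict saddle $x^*$ and never queries a critical point. Let $H=\nabla^2F(x^*)$, and let $\Pi$ be the orthogonal projector onto the sum of its negative eigenspaces. There exist $C\ge2$ and $\rho\in(0,1)$ such that, for all large $t$ and every point $p$ queried in iteration $t$:
\begin{enumerate}
\item[(a)] $\|p-x^*\|$ and $\|\nabla F(p)\|$ lie between $C^{-1}\|g_t\|$ and $C\|g_t\|$;
\item[(b)] $\|g_{t+k}\|\le C\rho^k\|g_t\|$ for all $k\ge0$;
\item[(c)] $\|\Pi\nabla F(p)\|\le C\|g_t\|^2$;
\item[(d)] $\|p-q\|\ge C^{-1}\|g_t\|$ for every point $q$ queried before $p$.
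\end{enumerate}
\end{lemma}
\begin{proof}
Assume $x^*=0$ and $F(0)=0$. By (L3), the trial steps range over a finite set. For $p=x_t-ag_t$,
\begin{equation}\label{eq:linearize}
p=(I-aH)x_t+O(\|x_t\|^2)\qquad\text{and}\qquad\nabla F(p)=Hp+O(\|p\|^2).
\end{equation}
Since $H$ and $I-aH$ are invertible, (a) follows. In particular, $\|x_t\|$, $\|x_{t+1}\|$ and $\|g_t\|$ are comparable.

For (b), let $m_t=\max_{0\le j\le M}F(x_{t-j})$. By~\eqref{eq:decrease}, $m_t$ is non-increasing. It tends to zero, so it is nonnegative. By (a) and~\eqref{eq:decrease}, there are $c_1,c_2>0$ such that, for large $t$,
\[
m_t\le c_2\|g_t\|^2
\qquad\text{and}\qquad
0\le m_{t+M+1}\le m_t-r\min_{0\le j\le M}\alpha_{t+j}\|g_{t+j}\|^2\le m_t-c_1\|g_t\|^2 .
\]
Hence $m_t$ is comparable to $\|g_t\|^2$ and $m_{t+M+1}\le(1-c_1/c_2)m_t$. This gives (b).

For (c), note that $I-\alpha_tH$ commutes with $\Pi$ and expands its range. Thus, $\|\Pi x_t\|\le\|\Pi x_{t+1}\|+O(\|x_t\|^2)$. Summing from $t$ to infinity and using (b) yields $\|\Pi x_t\|=O(\|x_t\|^2)$. Now apply~\eqref{eq:linearize}.

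For (d), fix $t_0$ from which (a) and (b) hold. The points queried before iteration $t_0$ are nonzero and finite in number, so they satisfy (d) for large $t$. Let $q=x_s-a'g_s$ with $t_0\le s\le t$. By (a) and (b), there is $k_0$ such that $\|q\|\ge2\|p\|$ whenever $t-s\ge k_0$, and (d) holds in that case. If $t-s<k_0$, then
\[
p-q=\pi(H)x_s+O(\|x_s\|^2),
\qquad\text{where}\qquad
\pi(X)=(1-aX)\prod_{i=s}^{t-1}(1-\alpha_iX)-(1-a'X).
\]
The polynomial $\pi$ is nonzero: it has degree at least two if $s<t$, and $a\ne a'$ if $s=t$. Only finitely many such polynomials occur, and each $\pi(H)$ is invertible. This proves (d).
\end{proof}

\subsection{The window at level $\ell$}

Fix an open ball $B$ with rational center and radius, and integers $b,\Lambda\ge2$. For each level $\ell$, we define an event $E_\ell=E_\ell(B,b,\Lambda)$ by four conditions. The first one concerns $F^\circ$ alone.
\begin{description}
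\item[(W0)] $F^\circ$ has exactly one critical point $x^\circ$ in $B$, at distance at least $1/\Lambda$ from the boundary. On $B$, we have $\|\nabla^2F^\circ\|\le\Lambda$ and $\|\nabla^3F^\circ\|\le\Lambda$. The least eigenvalue $-\mu$ of $\nabla^2F^\circ(x^\circ)$ satisfies $\mu\ge1/\Lambda$.
\end{description}
Under (W0), let $e$ be a unit eigenvector for $-\mu$, chosen as a measurable function of $F^\circ$. Let
\[
T=\min\{t:\|g_t\|\le\ell^bh\}\qquad\text{and}\qquad U=\min\{t:\|g_t\|\le\ell h\}.
\]
The \emph{window} consists of the queries made in iterations $t$ with $T\le t<U$. The \emph{gain} of a window query $p=x_t-ag_t$ is
\begin{equation}\label{eq:gain}
K(p)=1\quad\text{if }t=T,\qquad\qquad K(p)=(1+a\mu)K(x_t)\quad\text{if }t>T.
\end{equation}
This makes sense because $x_t$ is queried in iteration $t-1$. When $T<U<\infty$, set
\[
Y=\inner{e}{g_U}/K(x_U).
\]
Given $F^\circ$, all of these are functions of the transcript. The remaining conditions are as follows.
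\begin{description}
\item[(W1)] $T<U<\infty$. The window has at most $\Lambda\log\ell$ queries, all with step sizes at most $\Lambda$.
\item[(W2)] Each window query is at distance at least $5\sqrt n\,h$ from all earlier queries. If $p$ is a window query or $p=x_T$, then
\begin{gather}
\|p-x^\circ\|\le\ell^{b+1}h,\qquad
\|\nabla F^\circ(p)\|\ge h,\qquad
|\inner{e}{\nabla F^\circ(p)}|\le\ell^{2b+1}h^2, \label{eq:position}\\
\|\nabla F(p)-\nabla F^\circ(p)\|\le h^2. \label{eq:smallnoise}
\end{gather}
\item[(W3)] $|Y|\le\ell^{-5}h^2$.
\end{description}

\begin{lemma}\label{lem:window}
Assume the conclusions of Lemmas~\ref{lem:size} and~\ref{lem:generic} hold. If the run converges to a strict saddle, then there exist $B,b,\Lambda$ such that $E_\ell(B,b,\Lambda)$ holds for all large $\ell$.
\end{lemma}
\begin{proof}
Let $x^*,H,\Pi,C,\rho$ be as in Lemma~\ref{lem:geometry}. Choose $B\ni x^*$ on which $\|\nabla^2F-H\|\le\frac14\|H^{-1}\|^{-1}$. By Lemma~\ref{lem:size}, the first three derivatives of $F-F^\circ$ are $o(h^2)$, $o(h)$ and $o(1)$, respectively. So, for large $\ell$, the map $x\mapsto x-H^{-1}\nabla F^\circ(x)$ is $\frac12$-Lipschitz on $B$ and moves $x^*$ by $o(h^2)$. Its unique fixed point in $B$ satisfies
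\[
x^\circ=x^*+O(h^2)\qquad\text{and}\qquad\nabla^2F^\circ(x^\circ)=H+O(h).
\]
Thus, $\mu\to|\lambda_{\min}(H)|$, and (W0) holds for large $\Lambda$ and $\ell$. Moreover, $(H+\mu I)e=O(h)$, and $H+\mu I\succeq\mu I$ on $\ker\Pi$. Hence $\|e-\Pi e\|=O(h)$. By Lemma~\ref{lem:geometry}(a,c), any point $p$ queried in a late iteration $t$ satisfies
\begin{equation}\label{eq:ecomponent}
|\inner{e}{\nabla F(p)}|=O\big(\|g_t\|^2+h\|g_t\|\big).
\end{equation}

Fix $b\ge2$. The gradients $g_t$ are nonzero and tend to zero, so $T$ and $U$ are finite and $T\to\infty$ as $\ell\to\infty$. By Lemma~\ref{lem:geometry}(a), $\|g_T\|\ge\ell^bh/C$. Therefore, $T<U$ for large $\ell$. Parts (a) and (b) give
\[
C^{-(U-T)-1}\ell^bh\le\|g_U\|\le\ell h<\|g_{U-1}\|\le C\rho^{U-T-1}\ell^bh .
\]
The left side shows that $U-T\ge(b-1)\log\ell/\log C-1$. As the step sizes are bounded below, we can fix $b$ such that $K(x_U)\ge\ell^8$ for large $\ell$. The right side shows that $U-T=O(\log\ell)$. By (L3), the number of queries per iteration is bounded, so (W1) holds for large $\Lambda$.

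For $T-1\le t<U$ we have $\ell h<\|g_t\|\le C\ell^bh$. Then, (W2) follows for large $\ell$ from Lemma~\ref{lem:size}, Lemma~\ref{lem:geometry}(a,d) and~\eqref{eq:ecomponent}. Finally, $\|g_{U-1}\|\le C\ell h$, so~\eqref{eq:ecomponent} gives $|\inner{e}{g_U}|=O(\ell^2h^2)$. Thus, $|Y|=O(\ell^{-6}h^2)$ and (W3) holds.
\end{proof}

\section{Saddle avoidance with a discrete line-search method}\label{sec:coupling}

Theorem~\ref{thm:main} rests on the following estimate.

\begin{proposition}\label{prop:key}
For fixed $B,b,\Lambda$, we have $\Prob(E_\ell)=O(\log\ell/\ell)$ as $\ell\to\infty$.
\end{proposition}

\begin{proof}
Condition throughout on a function $F^\circ$ that satisfies (W0), and take $\ell$ large. The notation $O(\cdot)$ hides constants, and $\tO(\cdot)$ hides constants and fixed powers of $\ell$. None of these depend on $F^\circ$. Since $h=2^{-\ell}$, we have $\tO(h)=o(1/\ell)$.

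Fix a number $d$ with $0\le d\le\ell^{-3}h^2$. We construct two transcripts $(Z_k)$ and $(\hat Z_k)$, one entry at a time. Each new entry has the correct conditional law given the past of its own transcript; we only choose how the two entries are coupled. Hence, both transcripts have the law of the true one. Quantities that belong to the second transcript carry a hat.

\paragraph{Step 1: the coupling.}
Until iteration $T$ begins, let $\hat Z_k=Z_k$. Now consider a window query $p=x_t-ag_t$ of the first run, whose entry $Z_k=(V,G)$ is yet to be drawn. Call it \emph{eligible} if:
\begin{itemize}
\item all earlier window queries were eligible and matched (as defined below);
\item it is among the first $\Lambda\log\ell$ window queries, and $a\le\Lambda$;
\item (W2) holds for $x_T$ and the earlier window queries, and for $p$ apart from~\eqref{eq:smallnoise}.
\end{itemize}
Eligibility is determined by the past. For an eligible query, let $m=\nabla F^\circ(p)$ and $K=K(p)$, and define
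\[
Q=\exp(\Omega),\qquad\qquad \Omega=\frac{Kd}{\|m\|^2}\big(me^\top-em^\top\big).
\]
The matrix $Q$ is orthogonal, and it too is determined by the past. We couple $(V,QG)$ and $\hat Z_k=(\hat V,\hat G)$ maximally, so that they differ with probability equal to the total variation distance between their conditional laws. The query is \emph{matched} if $(\hat V,\hat G)=(V,QG)$ and the signs in (L1) agree in the two runs. After the window, or as soon as a query is not eligible, the transcripts continue independently.

A matched query returns identical answers in the two runs, because $\|QG\|=\|G\|$. By (L2), the runs make identical decisions as long as all queries are matched. In particular, when $p$ is eligible, the second run queries $\hat p=\hat x_t-a\hat g_t$ with the same $t$ and $a$.

\paragraph{Step 2: the displacement.}
Let $p$ be eligible. Then $K\le(1+\Lambda^2)^{\Lambda\log\ell}=\tO(1)$. By (W0) and~\eqref{eq:position}, we have $h\le\|m\|=\tO(h)$ and $\inner{e}{m}=\tO(h^2)$. It follows that $\|\Omega\|=\tO(h)$ and
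\[
\Omega m=-Kd\,e+Kd\,\frac{\inner{e}{m}}{\|m\|^2}\,m=-Kd\,e+\tO(h^3).
\]
Since $Q=I+\Omega+\tO(h^2)$, we obtain
\begin{equation}\label{eq:rotation}
Qw=w-Kd\,e+\tO(h^3)\qquad\text{whenever }\|w-m\|\le h^2 .
\end{equation}
This applies to all earlier window queries, with the same bound on the error. Thus,
\begin{equation}\label{eq:gradients}
\hat g_T=g_T\qquad\text{and}\qquad\hat g_i=g_i-K(x_i)d\,e+\tO(h^3)\quad\text{for }T<i\le t.
\end{equation}
If $t=T$, then $\hat p=p$ and $K=1$. If $t>T$, then the update rule and~\eqref{eq:gain} give
\[
\hat p-p=-\sum_{T<i<t}\alpha_i(\hat g_i-g_i)-a(\hat g_t-g_t),
\qquad
\frac{K-1}{\mu}=\sum_{T<i<t}\alpha_iK(x_i)+aK(x_t).
\]
The sums have $O(\log\ell)$ terms. In both cases,
\begin{equation}\label{eq:displacement}
\hat p=p+\frac{(K-1)d}{\mu}\,e+\tO(h^3).
\end{equation}
In particular, all queries so far are displaced by $\tO(h^2)$. By (W2), both $p$ and $\hat p$ are fresh at level $\ell$ in their respective runs, and both lie in $B$.

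\paragraph{Step 3: matching succeeds with high probability.}
On the segment from $p$ to $\hat p$, the Hessian of $F^\circ$ is $\nabla^2F^\circ(x^\circ)+\tO(h)$. Using~\eqref{eq:displacement}, $\inner{e}{m}=\tO(h^2)$ and~\eqref{eq:rotation}, we find
\begin{equation}\label{eq:means}
\begin{aligned}
F^\circ(\hat p)&=F^\circ(p)+\inner{m}{\hat p-p}+\tO(h^4)=F^\circ(p)+\tO(h^4),\\
\nabla F^\circ(\hat p)&=m-(K-1)d\,e+\tO(h^3)=Qm+d\,e+\tO(h^3).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:fresh}, $(V,QG)$ and $(\hat V,\hat G)$ are conditionally Gaussian. Rescale them as in~\eqref{eq:normalized}. By~\eqref{eq:means}, their means then differ by at most $d\ell^2/h^2+\tO(h)=O(1/\ell)$. Their covariances are uniformly nondegenerate, and they differ by $\tO(h)$ because $Q=I+\tO(h)$ and $\|\hat p-p\|/h=\tO(h)$. So the relative entropy of the two laws is $O(1/\ell^2)$. By Pinsker's inequality, $(\hat V,\hat G)\ne(V,QG)$ has conditional probability $O(1/\ell)$.

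It remains to compare the signs of
\[
\varphi_t'(a)-c\,\varphi_t'(0)=c\|g_t\|^2-\inner{G}{g_t},\qquad c\in\calC.
\]
Assume $\hat G=QG$ and $\|G-m\|\le h^2$. The vectors $G$ and $g_t$ have norm $\tO(h)$, and their components along $e$ are $\tO(h^2)$. By~\eqref{eq:rotation} and~\eqref{eq:gradients},
\begin{equation}\label{eq:slopes}
\inner{\hat G}{\hat g_t}=\inner{G}{g_t}+\tO(h^4),
\qquad\text{while}\qquad\|\hat g_t\|=\|g_t\|.
\end{equation}
Thus, a sign can differ only if $\inner{G}{g_t}$ is within $\tO(h^4)$ of one of the finitely many numbers $c\|g_t\|^2$. Given the past, $\inner{G}{g_t}$ is Gaussian. As $\|g_t\|>\ell h$, its standard deviation is at least a constant times $h^3/\ell$. So this event has conditional probability $\tO(h)$.

In summary, the conditional probability that an eligible query satisfies~\eqref{eq:smallnoise} but is not matched is $O(1/\ell)$. There are at most $\Lambda\log\ell$ eligible queries. The probability that such a failure ever occurs is therefore at most some $\delta_\ell=O(\log\ell/\ell)$, uniformly in $d$.

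\paragraph{Step 4: anti-concentration.}
Suppose the first run satisfies $E_\ell$ and no failure occurs. By induction, all window queries are eligible and matched. The two runs then share $T$, $U$ and all gains. Applying~\eqref{eq:rotation} to the query $x_U$ and dividing by $K(x_U)\ge1$, we get $\hat Y=Y-d+\tO(h^3)$. By (W3), $|\hat Y+d|\le2\ell^{-5}h^2$. Since both transcripts have the same law,
\[
\Prob\big(Y\text{ is defined and }|Y+d|\le2\ell^{-5}h^2\ \big|\ F^\circ\big)\ \ge\ \Prob(E_\ell\mid F^\circ)-\delta_\ell .
\]
Use this for $d=j\ell^{-4}h^2$ with $j=1,\ldots,\ell$. For $\ell>4$, the $\ell$ events on the left are disjoint. Hence $\Prob(E_\ell\mid F^\circ)\le1/\ell+\delta_\ell$. Averaging over $F^\circ$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:size}, \ref{lem:generic} and~\ref{lem:window}, convergence to a strict saddle is contained, up to a null set, in the countable union over $(B,b,\Lambda)$ of the events $\liminf_\ell E_\ell(B,b,\Lambda)$. Each of these has probability zero by Proposition~\ref{prop:key} and Fatou's lemma.
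\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prevalent}]
The iterates are Borel functions of $(F,x_0)\in C^3(\Rn)\times\Rn$. So the pairs that lead to a strict saddle form a Borel set $W$. Let $\nu$ be a $\sigma$-finite Borel measure. By Tonelli's theorem, $F\mapsto\nu\{x_0:(F,x_0)\in W\}$ is Borel. For each $f$, its expectation at $F=f+\xi$ is $\int\Prob((f+\xi,x_0)\in W)\,\mathrm{d}\nu(x_0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:armijo}]
Since $\xi$ is bounded, $F$ has bounded sublevel sets. The iterates are thus bounded and the step sizes are bounded below. Sufficient decrease gives $g_t\to0$, hence $x_{t+1}-x_t\to0$. The accumulation points then form a connected set of critical points. These are nondegenerate by Lemma~\ref{lem:generic}, so $x_t$ converges to one of them, $x^*$. By Theorem~\ref{thm:main}, $\nabla^2F(x^*)\succ0$ almost surely.

Next, we check that almost surely no Armijo test is a tie. Each iterate $x_t$ is the last point $p_k$ queried before iteration $t$. If $p_0,\ldots,p_k$ are distinct, then $p_k$ is fresh at some level. By Lemma~\ref{lem:fresh}, almost surely none of the points $p_k-a\nabla F(p_k)$, $a\in\calA$, is among $p_0,\ldots,p_k$. By induction, all queries are distinct, so each is fresh at some level. By Lemma~\ref{lem:fresh} again, $F(p)$ almost surely differs from the threshold it is compared with.

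Let $F_L=f+\sigma(\xi_1+\cdots+\xi_L)$, so that $F_L\to F$ in $C^2$. There are a ball $B$ around $x^*$ and constants $c_1,c_2>0$ such that, for large $L$, we have $c_1I\preceq\nabla^2F_L\preceq c_2I$ on $B$. The minimizer $x_L^*$ of $F_L$ in $B$ tends to $x^*$. A step from a point of $B$ multiplies the distance to $x_L^*$ by at most $1+\bar\alpha c_2$. While a run stays in $B$, descent keeps this distance below $\sqrt{c_2/c_1}$ times its initial value. Hence, there is a neighborhood of $x^*$, the same for all large $L$, from which the run on $F_L$ stays in $B$ and converges to $x_L^*$. The run on $F$ enters that neighborhood after finitely many tests, none of them a tie. By continuity, so does the run on $F_L$ for large $L$.
\end{proof}

\section{A line-search method that converges to saddles}\label{sec:sharp}

This section proves Theorem~\ref{thm:sharp}. We first show that two step sizes suffice to steer GD into the saddle, given a rough estimate of the unstable coordinate. We then show how to compute that estimate.

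Let $F$ be within $\varepsilon$ of $f$ in the $C^3$ norm on the unit disk. Constants in $O(\cdot)$ are absolute. For small $\varepsilon$, the function $F$ has a nondegenerate strict saddle within $O(\varepsilon)$ of the origin. After a rigid change of coordinates that is $O(\varepsilon)$-close to the identity, the saddle is at the origin and its Hessian is diagonal. These coordinates $(u,v)$ are used only in the analysis.

\paragraph{Steering.}
Let $w=v/u^2$. In the region $0<u<\varepsilon$, $|w|\le1$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\partial_uF=u\,(1+O(\varepsilon)),\qquad\qquad\partial_vF=u^2\,(1-w+O(\varepsilon)).
\end{equation}
A step of size $a\in\{\frac1{16},\frac18\}$ therefore leads to $u^+=(1-a+O(\varepsilon))u$ and
\begin{equation}\label{eq:wmap}
w^+=\frac{(1+a)w-a}{(1-a)^2}+O(\varepsilon)=w_a+s_a(w-w_a)+O(\varepsilon),
\end{equation}
where $w_a=1/(3-a)$ and $s_a=(1+a)/(1-a)^2$. Both $s_{1/16}=272/225$ and $s_{1/8}=72/49$ lie in $[1.2,1.5]$. Let $\omega$ be the affine function of $w$ that equals $0$ at $w_{1/16}$ and $1$ at $w_{1/8}$. Up to $O(\varepsilon)$, the step $\frac1{16}$ multiplies $\omega$ by $s_{1/16}$, and the step $\frac18$ multiplies $1-\omega$ by $s_{1/8}$.

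Suppose $\omega\in[0.1,0.9]$ and we hold an estimate $\bar\omega$ with $|\bar\omega-\omega|\le0.05$. Choose
\begin{equation}\label{eq:control}
a=\tfrac1{16}\quad\text{if }\bar\omega\le\tfrac12,\qquad\qquad a=\tfrac18\quad\text{otherwise.}
\end{equation}
The quantity that gets multiplied, $\omega$ or $1-\omega$, lies in $[0.1,0.55]$. Its image lies within $O(\varepsilon)$ of $[0.12,0.825]$. Thus, $\omega^+\in[0.1,0.9]$ and $0<u^+\le0.95\,u$ for small $\varepsilon$.

\paragraph{Estimation.}
Let $\theta_t$ be the signed angle from the $u$-axis to $g_t$. By~\eqref{eq:taylor}, $\theta_t=u_t(1-w_t+O(\varepsilon))$. With $a=\alpha_{t-1}$, equation~\eqref{eq:wmap} yields
\begin{equation}\label{eq:angle}
\frac{\theta_t-\theta_{t-1}}{\|g_{t-1}\|}
=(1-a)(1-w_t)-(1-w_{t-1})+O(\varepsilon)
=\frac{a(a-2w_{t-1})}{1-a}+O(\varepsilon).
\end{equation}
Assume the method knows $\theta_t-\theta_{t-1}$ up to $O(\varepsilon u_{t-1})$. Dropping the error terms, it solves~\eqref{eq:angle} for $w_{t-1}$ and then applies~\eqref{eq:wmap}. The result is an estimate $\bar\omega_t=\omega_t+O(\varepsilon)$. It does not use earlier estimates of $\omega$, so errors do not accumulate.

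In case (b), the method knows
\[
\cos(\theta_t-\theta_{t-1})=-\frac{\varphi_{t-1}'(\alpha_{t-1})}{\|g_t\|\,\|g_{t-1}\|}.
\]
Also, $\theta_t-\theta_{t-1}<0$ by~\eqref{eq:angle}, because $w_{t-1}>1/3$. This determines $\theta_t-\theta_{t-1}$.

In case (a), we have $\nabla^4F=O(\varepsilon)$. Let $\kappa_t=\nabla^3F(x_t)[g_t,g_t,g_t]/\|g_t\|^3$. Then
\[
\varphi_t(a)=F(x_t)-a\|g_t\|^2+\frac{a^2}2\varphi_t''(0)-\frac{a^3}6\kappa_t\|g_t\|^3+O(\varepsilon\|g_t\|^4).
\]
Trying both step sizes gives two independent linear equations in $\varphi_t''(0)$ and $\kappa_t\|g_t\|^3$. They determine $\kappa_t$ up to $O(\varepsilon u_t)$. Since $\partial_{uuv}F(0)=2+O(\varepsilon)$ and $\theta_t=O(u_t)$,
\[
\kappa_t=\partial_{uuu}F(0)+6\theta_t+O(\varepsilon u_t).
\]
Hence, $\theta_t-\theta_{t-1}=(\kappa_t-\kappa_{t-1})/6+O(\varepsilon u_{t-1})$, as required.

\paragraph{The method.}
In iteration $t$, try both step sizes and compute $\bar\omega_t$ as above. Set $\bar\omega_t=\frac12$ if $t=0$ or if the formulas are undefined. Select $a$ by~\eqref{eq:control}, then halve it until the Armijo test with $r=\frac12$ passes. This rule satisfies (L2) and (L3) on every $C^2$ function, with $\calA=\{2^{-j}:j\ge3\}$.

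Near the saddle we have $\|\nabla^2F\|\le2$, so no halving takes place. Start in the open set where $0<u<\varepsilon$ and $|\omega-\frac12|<0.05$. For small $\varepsilon$, induction gives $\omega_t\in[0.1,0.9]$, $|\bar\omega_t-\omega_t|\le0.05$ and $0<u_t\le0.95^t\varepsilon$ for all $t$. Thus, $x_t$ converges to the saddle. \qed

\section{The Riemannian case}\label{sec:riemann}

We prove Theorem~\ref{thm:riemann} by going through Sections~\ref{sec:field}--\ref{sec:coupling} in order. Let $n=\dim\calM$. The transcript now records values and Riemannian gradients. Freshness and the separation in (W2) are measured in $\R^N$, with $\sqrt N$ in place of $\sqrt n$. Locally, this distance is comparable to the distance in any chart.

\paragraph{The random function.}
In a local orthonormal frame, the value and Riemannian gradient of $\xi_\ell|_\calM$ are the image of the value and ambient gradient of $\xi_\ell$ under a surjective linear map that depends smoothly on the point. So Lemma~\ref{lem:fresh} holds on relatively compact coordinate balls.

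For Lemma~\ref{lem:generic}, note that $n$ of the ambient coordinates locally form a chart. In this chart, $\frac s2\|x\|^2-\inner{w}{x}$ is the restriction of an ambient quadratic polynomial. In~\eqref{eq:det}, replace $\lambda I$ by $\lambda$ times the matrix of the metric at $x$. There are still finitely many solutions $s$ for each $x$, and the rest of the proof is unchanged.

\paragraph{Local coordinates.}
Around a critical point of a $C^3$ function $\phi$, with Riemannian Hessian $H$, use normal coordinates and the orthonormal frame obtained by radial parallel transport. Let $\Gamma(x)\in\Rn$ represent $\grad\phi(x)$, and let $\Psi(x,v)$ represent $\Retr_x(v)$. Then $\Psi(0,0)=0$ and
\begin{equation}\label{eq:chart}
\begin{gathered}
\Gamma(x)=(I+O(\|x\|))\nabla\phi(x),\qquad \D\Gamma(x)=H+O(\|x\|),\\
\D\Psi(x,v)=\begin{bmatrix}I&I\end{bmatrix}+O(\|x\|+\|v\|).
\end{gathered}
\end{equation}
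The constants are uniform when the center ranges over a compact set and the derivatives of $\phi$ up to order three are bounded. Slopes take the form $\varphi_t'(a)=-\inner{G}{A(x_t,-ag_t)g_t}$. Here, $G$ is the gradient at the queried point, and $A$ is a smooth matrix function with $A(0,0)=I$. We still have $\varphi_t'(0)=-\|g_t\|^2$.

\paragraph{Convergent runs.}
For $\phi=F$ around $x^*$, the estimates~\eqref{eq:chart} imply~\eqref{eq:linearize}. Lemma~\ref{lem:geometry} follows as before. To define $E_\ell$, let $B$ range over a countable basis of relatively compact coordinate balls, use covariant derivatives in (W0), and use the coordinates and frame centered at $x^\circ$ in the other conditions. In Lemma~\ref{lem:window}, $x^\circ$ is within $O(h^2)$ of $x^*$. After identifying their tangent spaces by parallel transport, the two coordinate systems and frames differ by $O(h^2)$. This is absorbed by the error terms of that proof.

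\paragraph{The coupling.}
Use~\eqref{eq:chart} with $\phi=F^\circ$. The frame is orthonormal, so $Q$ preserves Riemannian norms, and \eqref{eq:rotation} and~\eqref{eq:gradients} are unchanged. The displacement now obeys
\[
\hat p-p=(I+\tO(h))(\hat x_t-x_t)-a\,(I+\tO(h))(\hat g_t-g_t).
\]
A product of $O(\log\ell)$ factors $I+\tO(h)$ is again $I+\tO(h)$, and $\hat g_i-g_i=\tO(h^2)$. So~\eqref{eq:displacement} holds. Then~\eqref{eq:means} follows from the first line of~\eqref{eq:chart}. Finally, $A=I+\tO(h)$ in both runs, and its two values differ by $\tO(h^2)$. Thus, the slopes differ by $\tO(h^4)$ as in~\eqref{eq:slopes}, and the conditional standard deviation of $\varphi_t'(a)$ is still at least a constant times $h^3/\ell$. Proposition~\ref{prop:key} follows, and with it Theorem~\ref{thm:riemann}. \qed

\section{Perspectives}

Three questions are not settled here.
\begin{itemize}
\item \textbf{Smoother cost functions.} Does the standard Armijo method avoid the saddles of almost every $C^k$ function for $k\ge4$? By Theorem~\ref{thm:sharp}(a), a proof would have to use more about the Armijo rule than Definition~\ref{def:method} retains.
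\item \textbf{H\"older classes.} The heuristic count of powers of $h$ leaves room up to, but not including, four derivatives. Our proof uses windows of logarithmic length, which do not provide enough gain in $C^{3,\gamma}$ with $\gamma>0$.
\item \textbf{Other search directions.} With momentum or quasi-Newton directions, the component of the gradient along $e$ need not be of second order on a convergent run. It would be useful to know for which such methods the unstable coordinate remains hidden from the decision logic.
\end{itemize}

\end{document}
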